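# A DIAGNOSTIC CRITERION FOR OMITTED FACTORS UNDER ARBITRARY SAMPLE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can survivorship bias pass for an omitted factor? The criterion of Gagliardini, Ossola and Scaillet looks for such a factor in the largest residual eigenvalue of an unbalanced panel, assuming that data are missing at random. We let the observed dates depend in any way on all errors, past and future. We take a fixed number of strictly exogenous regressors, weakly dependent Gaussian errors, and $T=O(n)$ dates for $n$ stocks. If each stock has one unbroken spell of observations, selection cannot make the criterion report an absent factor in large samples. With $m$ spells per stock, it can raise the eigenvalue from order $1/T$ to order $m/T$. Treating each spell as a separate asset lowers the worst case to order $(\ln\ln m)/T$ as $m$ grows. The constant is exactly 2 for standard Gaussian white noise, common regressors and $T=o(n)$. The usual penalty then guards against every selection mechanism. Factors not collinear with the regressors are detected when squared loadings times spell lengths outgrow $T$ times the penalty. In the worst case, no procedure improves the attainable rate by more than the iterated logarithm. Validity extends to sub-Gaussian errors and, for $n$ large enough relative to $T$, to serially independent block-dependent errors with more than six moments.

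*JEL Classification:* C23, C24, C38, C52, C58, G12.

*Keywords:* approximate factor model, unbalanced panel, missing not at random, survivorship bias, square variation.

## 1 Introduction

Stocks do not enter and leave databases at random. Poor performance leads to delisting, and the last return is often unrecorded (Shumway (1997)). Conditioning on survival creates patterns in returns that have none (Brown, Goetzmann and Ross (1995)). A common component in the residuals of a factor model may therefore come from the way the sample was formed.

Gagliardini, Ossola and Scaillet (2019, henceforth GOS) diagnose omitted factors in a panel of $n$ stocks and $T$ dates. They run one regression per stock and fill the missing residuals with zeros. They then compare the largest eigenvalue of the scaled residual covariance matrix with a penalty, which for $T=O(n)$ they take of order $\ln T/T$ as in Bai and Ng (2002). Their theory needs observability to be independent of the errors. They remark that dropping this assumption would call for an explicit selection model in the manner of Heckman (1979). We ask how large selection alone can make the eigenvalue, and whether such a model is needed.

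Two strands of literature bear on the question. The first studies factor models with missing entries. It covers random patterns (Jin, Miao and Su (2021)), block patterns (Bai and Ng (2021)), patterns that depend on the loadings (Xiong and Pelger (2023)), and attrition that is random given factors and loadings (Czarnowske and Stammann (2026)). These papers treat the pattern as exogenous to the idiosyncratic errors. With common regressors, one can avoid the issue by using a fully observed subpanel, whose errors form a submatrix of the complete error matrix. That discards the data which unbalanced methods were built to use.

The second strand bounds matrix norms uniformly over a family of modifications. Suppose each stock has a single spell, and ignore the regression step. The triangular truncation bound of Kwapień and Pełczyński (1970) then gives an eigenvalue of order at most $\ln^2T/T$. A union bound over patterns, or the uniform bound of Franguridi and Moon (2021), gives $\ln T/T$. Neither is negligible against the penalty. For unrestricted patterns the zero-filled matrix admits no useful bound, as Proposition 4 shows.

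In this paper, we show that no selection model is needed. We regress each unbroken spell separately and enter it in the covariance matrix as an asset of its own. Call the resulting matrix $S$. It equals the GOS matrix when no record has gaps. Take $d$ strictly exogenous regressors, $T=O(n)$, and Gaussian errors whose joint covariance matrix has norm at most one. With probability tending to one, every pattern with an average of at most $m$ spells per stock satisfies

$$\sqrt{T\mu_1(S)}\le(1+\eta)\Big(\sqrt{2\ln\ln(em)}+\sqrt{\tfrac12\ln(d+1)}\Big)+O(1).$$

Here $\mu_1$ is the largest eigenvalue and $\eta>0$ is any fixed number. Neither $2$ nor $\tfrac12$ can be lowered. Since $m\le T$, the eigenvalue stays below the usual penalty under every selection mechanism when $d$ is fixed. The regressors may be stock specific, unbounded and collinear, and no trimming is required.

The closest probabilistic result is the law of the iterated logarithm for the square variation of a random walk, due to Lewko and Lewko (2015) and going back to Taylor (1972). We use their theorem for one lower bound, and we borrow their separation of ordinary from exceptional intervals. Our problem also involves a least-squares projection that changes with the interval, and an eigenvector that is chosen with the pattern. We treat the presence of omitted factors only, not their number.

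Section 2 sets up the model and Section 3 gives the selection rule. Section 4 contains the eigenvalue bound, its sharpness and the limit to detection. Section 5 covers implementation. Appendix 1 states the conditions for non-Gaussian errors, Appendix 2 contains the proofs, and Appendix 3 treats block dependence.

## 2 Factor model with endogenous observability

For stock $i=1,\dots,n$, the complete vector of $T$ returns satisfies

$$R_i=X_i\beta_i+\varepsilon_i,$$

where $X_i$ is a $T\times d$ matrix with rows $x_{i,t}'$. The rival models are those of GOS:

$$\mathcal M_1:\ \varepsilon_i=u_i,\qquad\qquad \mathcal M_2:\ \varepsilon_i=H\theta_i+u_i.$$

The $T\times r$ matrix $H$, with rows $h_t'$, holds the omitted factors, and $r$ is fixed. Limits are taken as $n,T\to\infty$.

**Assumption 1.** *Given $X_1,\dots,X_n$, the $nT$ errors $u_{i,t}$ are jointly Gaussian with mean zero. The largest eigenvalue of their covariance matrix is at most a constant $\omega^2$.*

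This allows heteroskedasticity and weak dependence across both stocks and dates. Assumptions A.1 and A.2 in Appendix 1 are non-Gaussian alternatives.

Stock $i$ is observed on a set $A_i\subset\{1,\dots,T\}$. **We assume nothing about how $A_1,\dots,A_n$ are generated.** They may depend on all returns, errors, regressors, factors and loadings. A stock removed by trimming has $A_i=\emptyset$.

An *interval* is a nonempty set of consecutive dates. The *spells* of stock $i$ are the maximal intervals in $A_i$, and $\mathcal J_i$ is the set of these spells. We write $\bar m=\max\{1,\lceil n^{-1}\sum_i|\mathcal J_i|\rceil\}$ for their average number.

For a set $A$ of dates, $D_A$ is the diagonal matrix of its indicators and $v_A=D_Av$. Let $M_{i,A}$ be the orthogonal projection onto

$$\{w\in\mathbb R^T:\ w=w_A,\ X_i'w=0\}.$$

Then $M_{i,A}R_i=M_{i,A}\varepsilon_i$ is the vector of least-squares residuals on $A$, padded with zeros. The projection $P_{i,A}=D_A-M_{i,A}$ gives the fitted values.

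**Assumption 2.** *Under $\mathcal M_2$, there are constants $c_1,c_2>0$ and a length $\ell_T$ such that the following holds with probability tending to one. We have $H'H\le c_2TI_r$, and $H'M_{i,J}H\ge c_1|J|I_r$ for all $i$ and all intervals $J$ with $|J|\ge\ell_T$.*

Thus the regressors do not absorb the omitted factors on long intervals. The condition concerns the complete panel only. Appendix 1 gives a case where $\ell_T$ is of order $\ln(nT)$.

## 3 Diagnostic criterion

Define

$$S=\frac1{nT}\sum_i\sum_{J\in\mathcal J_i}(M_{i,J}R_i)(M_{i,J}R_i)',\qquad \xi=\mu_1(S)-g,$$

where the penalty $g>0$ may depend on $n$, $T$ and $\bar m$. We measure the noise by

$$\kappa_m=\begin{cases}1+\ln\ln(em)+\ln(d+1)+T/n&\text{under Assumption 1 or A.1},\\[2pt] [(d+1)\ln(em)]^{2/q}&\text{under Assumption A.2, with } q>6 \text{ moments},\end{cases}$$

and the signal by

$$\Delta=\frac1{nT}\sum_i\|\theta_i\|^2\sum_{J\in\mathcal J_i,\ |J|\ge\ell_T}|J|^2 .$$

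We select $\mathcal M_1$ when $\xi<0$ and $\mathcal M_2$ when $\xi>0$.

**Proposition 1.** *Let one of Assumptions 1, A.1 or A.2 hold, and let $Tg/\kappa_{\bar m}\to\infty$ in probability. For every selection mechanism:*

*(a) $\Pr(\xi<0\mid\mathcal M_1)\to1$;*

*(b) $\Pr(\xi>0\mid\mathcal M_2)\to1$, provided that Assumption 2 holds and $\Delta/(Tg)\to\infty$ in probability.*

Suppose $d$ is fixed and $T=O(n)$. The penalties of Bai and Ng (2002) have $Tg$ of order $\ln T$, while $\kappa_{\bar m}\le\kappa_T=o(\ln T)$. They therefore qualify for every pattern. When no record has gaps, Proposition 1 applies to the unmodified GOS criterion.

To read part (b), suppose a share $p$ of the $nT$ cells lies in spells of length at least $\ell\ge\ell_T$, belonging to stocks with $\|\theta_i\|\ge\theta$. Then $\Delta\ge p\,\theta^2\ell$. For fixed $p$ and $\theta$, the usual penalty detects the factor once $\ell/\ln T\to\infty$. No stock needs a spell of length proportional to $T$.

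The reason for separating the spells is as follows. Selection can give the errors in every spell a positive covariance with one and the same time series. A pooled record adds these $m$ covariances and then squares the sum, whereas $S$ squares them first. Selection keeps only the freedom to choose a favourable time scale. There are about $\ln m$ scales, and the largest of that many squared normal variables is about $2\ln\ln m$.

## 4 Determining the cost of selection

Set $\varepsilon_i=u_i$. Let $\Lambda_m$ be the maximum of $T\mu_1(S)$ over all $A_1,\dots,A_n$ with at most $nm$ spells in total. The maximum is taken after the errors are drawn, so it covers every mechanism. The next proposition is our main result.

**Proposition 2.** *(a) Under Assumption 1, for each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. With probability at least $1-e^{-T}$, for all $m=1,\dots,T$,*

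$$\sqrt{\Lambda_m}\le\omega\Big[(1+\eta)\Big(\sqrt{2\ln\ln(em)}+\sqrt{\tfrac12\ln(d+1)}\Big)+C_\eta\big(1+\sqrt{T/n}\big)\Big].$$

*(b) Under Assumption A.1, the same holds with $\omega$ multiplied by a universal constant.*

*(c) Under Assumption A.2, $\max_{m\le T}\Lambda_m/[(d+1)\ln(em)]^{2/q}=O_p(1)$.*

Both leading constants in (a) are attained. In two basic cases without gaps, the worst-case eigenvalue has an explicit limit.

**Proposition 3.** *Let the errors be independent $N(0,1)$, let $X_i=X$ be nonrandom, and let $T/n\to0$. The following limits hold in probability.*

*(a) For fixed $d$, any $X$, and $m\to\infty$ with $m\le T$, we have $\Lambda_m/\ln\ln m\to2$.*

*(b) If $d\to\infty$ with $2d\le T$, there are matrices $X$ for which $\Lambda_1/\ln d\to\tfrac12$.*

*(c) For fixed $d$ and any $X$, let all stocks enter at date 1 and have no gaps. The maximum of $T\mu_1(S)$ over the exit dates tends to $2G\approx1.83$, where $G$ is Catalan's constant.*

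*(d) For $d=0$, let each stock have one spell. The maximum of $T\mu_1(S)$ over the entry and exit dates tends to $4\ln2\approx2.77$.*

For a complete panel with fixed $d$, the corresponding limit is 1.

We now turn to the GOS matrix when records have gaps. It is

$$S^{\rm GOS}=\frac1{nT}\sum_i\mathbf 1_i^\chi(M_{i,A_i}R_i)(M_{i,A_i}R_i)'.$$

The indicator $\mathbf 1_i^\chi$ keeps stock $i$ if $|A_i|\ge T/\chi_2$ and the ratio of the extreme eigenvalues of $X_i'D_{A_i}X_i$ is at most $\chi_1^2$.

**Proposition 4.** *Let $\mathcal M_1$ hold, and fix $\chi_1\ge1$ and $\chi_2\ge2$.*

*(a) Let Assumption 1 hold and $T=O(n)$. Let the regressors include a constant and have uniformly bounded norm. Then $T\mu_1(S^{\rm GOS})=O_p(\bar m)$ for every selection mechanism.*

*(b) Let the errors be independent $N(0,1)$ and let the constant be the only regressor. For each $m\le T/3$, there is a mechanism that leaves every stock at most $m$ spells and at least $T/2$ observations, and under which*

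$$T\mu_1(S^{\rm GOS})\ge(1-o_p(1))\frac m{2\pi}.$$

With the usual penalty, the GOS criterion is thus safe from selection if $\bar m=o(\ln T)$. It can fail if $\bar m/\ln T\to\infty$. When $m$ is proportional to $T$, selection can imitate a strong factor. Separating the spells replaces $m$ by $\ln\ln m$.

The last proposition shows that the dependence of $\Delta$ on spell length cannot be avoided.

**Proposition 5.** *Let $\ell$ be an even divisor of $T$. Let the errors be independent $N(0,1)$, let the constant be the only regressor, and let $\beta_i=0$. Under $\mathcal M_2$, take $h_t=(-1)^t$ and $\theta_i=\ell^{-1/2}$. There are selection mechanisms under $\mathcal M_1$ and $\mathcal M_2$ that give the observed data exactly the same distribution, for every $n$. All spells have length at least $\ell$, Assumption 2 holds with $\ell_T=2$, and $\Pr(\Delta\ge0.6)\to1$.*

No procedure that is valid under all mechanisms can therefore detect every factor with $\Delta$ of order one. Conversely, for any $\tau_T\to\infty$, the penalty $g=\sqrt{\tau_T}\,\kappa_{\bar m}/T$ detects factors that satisfy Assumption 2 and $\Delta\ge\tau_T\kappa_{\bar m}$. Under Assumption 1, with $d$ fixed and $T=O(n)$, the criterion is thus rate optimal for bounded $\bar m$. In general it is optimal up to the factor $1+\ln\ln(e\bar m)$. We do not know whether another statistic can remove that factor.

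## 5 Implementation

The only change to the GOS procedure is to give a stock a new identifier after each gap, while still dividing by the original $nT$. Short or badly conditioned spells may be kept or dropped.

The matrix $S$ is a sum of positive semidefinite terms. Proposition 1 therefore survives if each residual vector is multiplied by a data-dependent weight between two positive constants. This covers standardization by estimated volatilities, once these are given a floor and a cap. The penalty may also be multiplied by an estimated scale that is bounded away from zero and infinity in probability.

For the value $T=546$ used by GOS, $\ln T\approx6.3$, well above the limits 1.83 and 2.77 in Proposition 3. We have not evaluated $C_\eta$, and $\ln\ln T$ separates slowly from $\ln T$. For heavily fragmented panels, the guarantee should be read as asymptotic.

## Appendix 1 Regularity conditions

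Let $U$ be the $T\times n$ matrix with columns $u_i$, and let $\|\cdot\|_F$ be the Frobenius norm. Either of the following can replace Assumption 1 in Proposition 1.

**Assumption A.1.** *For all $T\times n$ matrices $W$, $E[\exp\{\operatorname{tr}(W'U)\}\mid X_1,\dots,X_n]\le\exp(\omega^2\|W\|_F^2/2)$.*

**Assumption A.2.** *The errors are independent of the regressors, with $Eu_{i,t}=0$ and $E|u_{i,t}|^q\le\omega^q$ for a fixed $q>6$. The stocks fall into groups of size at most $s_n$, and the groups' error vectors are independent across groups and dates. Moreover, $s_nT^{q/(q-2)}=O(n)$.*

Assumption A.1 covers bounded linear transformations of independent sub-Gaussian innovations. Assumption A.2 allows any dependence within groups.

Assumption 2 holds in the following case. Let $d$ be fixed. For each $i$, let the vectors $(x_{i,t}',h_t')'$ be independent over $t$ and uniformly bounded, with second-moment matrices at least $2c_1I$. Apply Hoeffding's inequality and a union bound over the at most $nT^2$ pairs $(i,J)$. With probability tending to one, the sample second-moment matrices exceed $c_1I$ on all intervals longer than a large multiple of $\ln(nT)$. It remains to note that $\theta'H'M_{i,J}H\theta=\min_b\sum_{t\in J}(\theta'h_t-b'x_{i,t})^2$.

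A norm bound on the complete error matrix could not replace our conditions. The classical Hilbert-matrix example for triangular truncation shows this. Let the constant be the only regressor, $T=N^2=O(n)$, and $N$ even. Let $w_j$ have entries $\pm N^{-1/2}$ of alternating sign on the $j$th block of $N$ dates, and zeros elsewhere. Put

$$u_i=z_i+\sigma_i\sqrt N\sum_{j\ne k_i}\frac{w_j}{k_i-j}.$$

Here $z_i\sim N(0,I_T)$, $\sigma_i$ is a random sign, and $k_i$ is uniform on $\{N/2+1,\dots,N\}$, all independent. The added entries are bounded by one. The matrix with off-diagonal entries $1/(k-j)$ and zero diagonal has norm at most $\pi$. By Chebyshev's inequality, the most frequent value of $k_i$ occurs $O_p(n/N)$ times. Hence $\mu_1(UU'/n)=O_p(1)$.

Now let stock $i$ exit at the end of block $k_i$. The unit vector $v=N^{-1/2}\sum_jw_j$ gives

$$|v'M_{i,A_i}(u_i-z_i)|=\sum_{j<k_i}\frac1{k_i-j}\ge\ln(N/2).$$

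Since $E(v'M_{i,A_i}z_i)^2\le1$, we get $T\mu_1(S)\ge(\tfrac14-o_p(1))\ln^2T$. The eigenvalue then exceeds the usual penalty.

## Appendix 2 Proofs

We condition on the regressors and rescale so that $\omega=1$. The letter $C$ denotes universal constants, and $C_q$ denotes constants that depend only on $q$. We use seven known facts.

(i) *Nets.* For $0<\rho<1$, the unit sphere of $\mathbb R^T$ has a $\rho$-net of at most $(3/\rho)^T$ points. The maximum of a seminorm on the sphere is at most $(1-\rho)^{-1}$ times its maximum on the net.

(ii) *Gaussian concentration.* Let $u$ be centered Gaussian with covariance at most $I$, and let $F$ be 1-Lipschitz. Then $\Pr(F(u)>EF(u)+t)\le e^{-t^2/2}$ and $\operatorname{Var}F(u)\le1$.

(iii) *Chaining* (van der Vaart and Wellner (1996), Section 2.2). Let $\mathcal W$ be a finite subset of the unit ball. Let $\mathcal N(\epsilon)$ be the number of $\epsilon$-balls centered in $\mathcal W$ needed to cover it. For $u$ as in (ii) and $0<\rho\le1$,

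$$E\max_{w\in\mathcal W}|w'u|\le\sqrt{2\ln(2\mathcal N(\rho))}+C\int_0^\rho\sqrt{\ln(2\mathcal N(\epsilon))}\,d\epsilon .$$

If instead $E|w'u|^q\le\|w\|^q$ for all $w$, the $L^q$ norm of the maximum is at most $C_q\int_0^1\mathcal N(\epsilon)^{1/q}d\epsilon$.

(iv) *Talagrand's comparison theorem* (Vershynin (2018), Theorems 8.5.5 and 8.6.1). Let $F$ be a seminorm with $F\le\|\cdot\|_F$, and let $Z$ have independent $N(0,1)$ entries. Under Assumption A.1, $F(U)\le C(EF(Z)+t)$ with probability at least $1-2e^{-t^2}$.

(v) *Talagrand's convex concentration* (Meckes (2004), Corollary 4). Let $F$ be a convex 1-Lipschitz function of independent vectors, each supported on a compact set of diameter at most $D$. Then $F$ exceeds its median by $Dt$ with probability at most $4e^{-t^2/4}$.

(vi) *VC classes* (Vershynin (2018), Theorem 8.3.18). The indicators of a class of sets of VC dimension $V$ have $L^2(\nu)$ covering numbers at most $(2/\epsilon)^{CV}$, for every probability measure $\nu$ and $0<\epsilon<1$.

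(vii) *Square variation* (Lewko and Lewko (2015), Theorem 2). Let $z_1,z_2,\dots$ be independent $N(0,1)$. Take the maximum of $\sum_I(\sum_{j\in I}z_j)^2$ over partitions of $\{1,\dots,N\}$ into intervals $I$. Divided by $2N\ln\ln N$, it tends to one in probability.

### A.2.1 Proof of Proposition 1

Proposition 2 gives $\max_m\Lambda_m/\kappa_m=O_p(1)$, so $\Lambda_{\bar m}=o_p(Tg)$. Under $\mathcal M_1$ we have $T\mu_1(S)\le\Lambda_{\bar m}$, which proves (a).

Under $\mathcal M_2$, let $S^0$ be $S$ with $H\theta_i$ in place of $R_i$. Let $\Pi$ be the orthogonal projection onto the columns of $H$. On the event in Assumption 2, for $\theta_i\neq0$ and $|J|\ge\ell_T$,

$$\|\Pi M_{i,J}H\theta_i\|\ge\frac{\theta_i'H'M_{i,J}H\theta_i}{\|H\theta_i\|}\ge\frac{c_1|J|\,\|\theta_i\|}{\sqrt{c_2T}}.$$

Thus $T\mu_1(S^0)\ge T\operatorname{tr}(\Pi S^0)/r\ge c_1^2\Delta/(c_2r)$. The triangle inequality for the operator norm gives $\sqrt{T\mu_1(S)}\ge\sqrt{T\mu_1(S^0)}-\sqrt{\Lambda_{\bar m}}$, and (b) follows. ∎

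### A.2.2 Proof of Proposition 2

Define

$$F_m(U,v)=\max\Big(\sum_i\sum_{J\in\mathcal J_i}(v'M_{i,J}u_i)^2\Big)^{1/2},$$

with the maximum over patterns that have at most $nm$ spells. Then $\sqrt{n\Lambda_m}=\max_{\|v\|=1}F_m(U,v)$. The function $F_m$ is a seminorm in each argument. Since $|v'M_{i,J}u_i|\le\|v\|\,\|D_Ju_i\|$ and spells are disjoint, $F_m(U,v)\le\|v\|\,\|U\|_F$. So $F_m$ is 1-Lipschitz in $U$ for unit $v$.

**Lemma 1.** *Let $\|v\|=1$.*

*(a) Under Assumption 1, $EF_m(U,v)\le\sqrt n\,\big(\sqrt{2\ln\ln(em)}+\sqrt{\tfrac12\ln(d+1)}+C\big)$.*

*(b) If $q>6$ and $E|w'u_i|^q\le\|w\|^q$ for all $w$ and $i$, then $EF_m(U,v)\le C_q\sqrt n\,[(d+1)\ln(em)]^{1/q}$.*

Take a $\rho$-net with $\rho=\eta/(1+\eta)$, and set $t^2=2T(2+\ln(3/\rho))$. By (ii), the inequality $F_m(U,v)\le EF_m(U,v)+t$ holds for all $m\le T$ and all $v$ in the net, except with probability at most $Te^{-2T}\le e^{-T}$. Fact (i) and Lemma 1(a) give part (a).

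For (b), first apply (a) to a standard Gaussian matrix. This bounds the median of the seminorm $\max_vF_m(\cdot,v)$. By (ii), its mean exceeds its median by at most one. Now use (iv) with $t^2=3T$ and a union bound over $m$.

Part (c) is proved in Appendix 3. ∎

### A.2.3 Proof of Proposition 3

For a family $\mathcal A$ of sets of dates, let $\Lambda(\mathcal A)$ be the maximum of $T\mu_1(S)$ over $A_1,\dots,A_n\in\mathcal A$. Put

$$f(u,v)^2=\max_{A\in\mathcal A}\sum_{J\text{ spell of }A}(v'M_Ju)^2,\qquad \sigma^2=\max_{\|v\|=1}Ef(u_1,v)^2.$$

For unit $v$, the variable $F(v)=(\sum_if(u_i,v)^2)^{1/2}$ is 1-Lipschitz in $U$. Moreover $\sqrt{n\Lambda(\mathcal A)}=\max_vF(v)$. The net argument of A.2.2 gives $\sqrt{\Lambda(\mathcal A)}\le(1+\eta)\sigma+C_\eta\sqrt{T/n}$ with probability tending to one. At a $v$ that attains $\sigma^2$, fact (ii) gives $F(v)=\sqrt n\,\sigma+O_p(1)$. Hence

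$$\Lambda(\mathcal A)/\sigma^2\to1\tag{1}$$

in probability, whenever $\sigma$ is bounded away from zero.

We use the following test direction. For $N\le T/(d+2)$, take $N$ consecutive blocks of $\lfloor T/N\rfloor$ dates. Choose a unit vector $w_j$ supported in block $j$, orthogonal to $X$, and vanishing at the last date of that block. Put $v=N^{-1/2}\sum_jw_j$. The variables $z_j=w_j'u$ are independent $N(0,1)$. Suppose $A$ contains the supports of the $w_j$ with $j\in I$ and misses the other supports. Then $X'v_A=0$, so

$$v'M_Au=N^{-1/2}\sum_{j\in I}z_j.\tag{2}$$

**a)** Take $N=\min\{m,\lfloor T/(d+2)\rfloor\}$, so that $\ln\ln N\sim\ln\ln m$. Let $\mathcal A$ consist of the sets with at most $m$ spells. Deleting the last dates of suitable blocks produces any partition of $\{1,\dots,N\}$ into intervals. By (2) and (vii), $\sigma^2\ge(2-o(1))\ln\ln m$. Equation (1) gives the lower bound, and Proposition 2(a) gives the upper bound.

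**b)** Let $e_t$ be the coordinate vectors. Define $y_j=e_d+(e_j+e_{d+j})/\sqrt2$ for $j=1,\dots,d-1$. Let the $d$ columns of $X$ span the orthogonal complement of these vectors in $\mathbb R^{2d-1}$, padded with zeros.

A combination of the $y_k$ is supported in $J_j=[j,d+j]$ only if it is a multiple of $y_j$. Thus $M_{J_j}=y_jy_j'/2$, and

$$e_d'M_{J_j}u=\tfrac12\big(e_d'u+(e_j+e_{d+j})'u/\sqrt2\big).$$

The second terms are $d-1$ independent standard normal variables. For $\mathcal A$ the family of intervals, it follows that $\sigma\ge(\tfrac12-o(1))\sqrt{2\ln d}$. Conclude by (1) and Proposition 2(a).

**c)** The projections $M_{[1,b]}$ increase with $b$, as in the recursive residuals of Brown, Durbin and Evans (1975). So $b\mapsto v'M_{[1,b]}u$ has independent Gaussian increments with total variance at most one. It can be embedded in a Brownian motion $B$ on $[0,1]$, which gives $\sigma^2\le E\max|B|^2$. Equation (2) with $N\to\infty$ shows that $\sigma^2$ tends to this bound.

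Let $\tau$ be the exit time of Brownian motion from $[-1,1]$. By scaling, and since $Ee^{-s\tau}=1/\cosh\sqrt{2s}$,

$$E\max|B|^2=E\tau^{-1}=\int_0^\infty\frac{ds}{\cosh\sqrt{2s}}=\int_0^\infty\frac{x\,dx}{\cosh x}=2G.$$

Now apply (1).

**d)** For $d=0$, the variables $v'D_Ju$ can be written as increments of one Brownian motion on $[0,1]$. So $f$ is at most its range, and (2) shows that the bound is attained in the limit. The second moment of the range is $4\ln2$ (Feller (1951)). Apply (1). ∎

### A.2.4 Proof of Proposition 4

**a)** Let $m(A)$ count the spells of $A$, and fix a unit vector $w$. The sets with $m(A)\le j$ have VC dimension at most $2j$. Use (vi) with $\nu(\{t\})=w_t^2$, and then (iii) and (ii). This gives

$$\max_{m(A)\le j}|w'D_Au_i|\le C\sqrt j+\zeta_j,\qquad \Pr(\zeta_j^2>x)\le e^{-x/2}.$$

Put $C_0=2C^2+2$ and $Y_i(w)=\max_A[(w'D_Au_i)^2-C_0m(A)]$. Then $0\le Y_i(w)\le2\sum_{j\ge1}(\zeta_j^2-j)_+$, so $EY_i(w)\le7$.

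It follows that the maximum of $\sum_i(v'D_{A_i}u_i)^2$, over patterns with at most $nm$ spells, has mean at most $n(C_0m+7)$ for unit $v$. The net argument of A.2.2 then yields $\mu_1(\sum_iD_{A_i}u_iu_i'D_{A_i})=O_p(n\bar m)$.

It remains to bound the fitted values. The regressors include a constant, so an untrimmed stock has $X_i'D_{A_i}X_i\ge T\chi_1^{-2}\chi_2^{-1}I_d$. Summing over the nonzero columns $x$ of $X_i$,

$$\mathbf 1_i^\chi\|P_{i,A_i}u_i\|^2\le\chi_1^2\chi_2\sum_x\frac{\|x\|^2}T\big[C_0m(A_i)+Y_i(x/\|x\|)\big].$$

The weights $\|x\|^2/T$ have a bounded sum. So the total over $i$ is $O_p(n\bar m)$. Since $M_{i,A}=D_A-P_{i,A}$, the triangle inequality completes the proof.

**b)** Use the test direction of A.2.3 with $N=m$. For each stock, keep the blocks whose $z_j$ has the more frequent sign, taking the positive sign in a tie. Also keep the dates after the last block. This leaves at most $m$ spells and at least $T/2$ dates, and no stock is trimmed.

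By (2), $|v'M_{A_i}u_i|=m^{-1/2}\sum_{j\text{ kept}}|z_j|$. Signs and moduli are independent, so this variable has mean at least $\sqrt{m/(2\pi)}$. Its second moment is at most $m$. Now apply Chebyshev's inequality to the average in

$$T\mu_1(S^{\rm GOS})\ge\Big(\frac1n\sum_i|v'M_{A_i}u_i|\Big)^2.\qquad∎$$

### A.2.5 Proof of Proposition 5

The argument is the usual maximal coupling. Cut time into blocks of length $\ell$. Let $p_k$ be the density of one stock's returns on a block under $\mathcal M_k$. Both densities are Gaussian with identity covariance, and their means are at distance one.

Under $\mathcal M_k$, report a block with returns $y$ with probability $\min\{p_1(y),p_2(y)\}/p_k(y)$, independently across blocks and stocks. In both models, reported blocks have the sub-density $\min\{p_1,p_2\}$. The observed data therefore have the same law.

The mass of this sub-density is $\Pr(|N(0,1)|>\tfrac12)>0.61$. Every spell has length at least $\ell$, so $\Delta$ is at least the share of observed cells. That share converges to this mass. Finally, $H'H=T$ and $H'M_JH\ge|J|-1/|J|\ge\tfrac34|J|$ for $|J|\ge2$. ∎

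### A.2.6 Proof of Lemma 1

We need a bound on how much the residual projection can vary with the interval.

**Lemma 2.** *Let $X$ be any $T\times d$ matrix, $\|v\|\le1$ and $0<\epsilon\le1$. The set $\{M_Jv:J\text{ an interval}\}$ has $\mathcal N(\epsilon)\le C(d+1)\epsilon^{-6}$.*

*Step 1: classes of intervals.* Intervals with $v_J=0$ contribute nothing. Assign any other interval $J=[a,b]$ to the class $(k,l)$ defined by

$$2^{-k-1}<\|v_J\|^2\le2^{-k},\qquad l\le2^{k+1}\sum_{t<a}v_t^2<l+1.$$

Here $k\ge0$ and $0\le l<2^{k+1}$. For two disjoint intervals with the same $k$, the sums $\sum_{t<a}v_t^2$ differ by more than $2^{-k-1}$. So a stock has at most one spell in each class. The union $K$ of the intervals in a class satisfies $\|v_K\|^2\le3\cdot2^{-k-1}$.

Put $\bar v=v_K/\|v_K\|$ and $c_J=\|v_K\|/\|v_J\|\in[1,\sqrt3]$. With maxima over the class, define

$$Z_{ikl}=\max_J\frac{|v'M_{i,J}u_i|}{\|v_J\|}=\max_Jc_J|\bar v'M_{i,J}u_i|,$$

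and set $Z_{ikl}=0$ if the class is empty.

*Step 2: one class.* In case (a), write

$$c_JM_{i,J}\bar v=\tfrac12(x_J+y_J),\qquad x_J=c_JD_J\bar v,\qquad y_J=(2M_{i,J}-I)x_J.$$

Both $x_J$ and $y_J$ are unit vectors, because $2M_{i,J}-I$ is a reflection. Apply Lemma 2 to $M_{i,J}\bar v$, and with $d=0$ to $D_J\bar v$. Use a grid for $c_J$. The sets $\{x_J\}$ and $\{y_J\}$ then have covering numbers at most $C\epsilon^{-7}$ and $C(d+1)\epsilon^{-13}$.

Fact (iii) gives $E\max|x_J'u_i|\le C$. Put $L=\ln(d+1)$ and $\rho=(1+L)^{-1/2}$. Since $\ln(1+L)\le\sqrt L$, fact (iii) also gives

$$E\max|y_J'u_i|\le\sqrt{2L+13\ln(1+L)+C}+C\le\sqrt{2L}+C.$$

Thus $EZ_{ikl}\le\alpha:=\sqrt{L/2}+C$. Set $\zeta_{ikl}=(Z_{ikl}-\alpha)_+$. By (ii),

$$E(\zeta_{ikl}^2-x)_+\le\psi(x):=2e^{-x/2}.$$

In case (b), Lemma 2 and (iii) bound the $L^q$ norm of $Z_{ikl}$ by $\alpha:=C_q(d+1)^{1/q}$. The integral in (iii) converges because $q>6$. Set $\zeta_{ikl}=Z_{ikl}/\alpha$. Then

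$$E(\zeta_{ikl}^2-x)_+\le\psi(x):=x^{1-q/2}.$$

*Step 3: summing over spells.* For $\lambda\ge0$ and $J$ in class $(k,l)$,

$$\|v_J\|^2\zeta_{ikl}^2\le\lambda\|v_J\|^2+\frac1m+2^{-k}\big(\zeta_{ikl}^2-\lambda-2^k/m\big)_+.$$

Sum this over the spells of any pattern with at most $nm$ spells. Each stock has $\sum_J\|v_J\|^2\le1$ and uses each class at most once. So the sum is at most

$$V=n\lambda+n+\sum_{i,k,l}2^{-k}\big(\zeta_{ikl}^2-\lambda-2^k/m\big)_+,$$

which does not depend on the pattern.

There are at most $2\ln(em)$ values of $k$ with $2^k\le m$. For the remaining values, $2^k/m$ exceeds $1,2,4,\dots$ in turn. Since $\psi$ is decreasing,

$$EV/n\le\lambda+1+4\ln(em)\,\psi(\lambda)+2\sum_{j\ge0}\psi(2^j).$$

In case (a), take $\lambda=2\ln\ln(em)$, so that $EV\le n(\lambda+C)$. Minkowski's inequality gives $F_m\le\alpha\sqrt n+\sqrt V$.

In case (b), take $\lambda=[\ln(em)]^{2/q}$, so that $EV\le Cn\lambda$. Here $F_m\le\alpha\sqrt V$.

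In both cases, $E\sqrt V\le\sqrt{EV}$ completes the proof. ∎

### A.2.7 Proof of Lemma 2

The main step concerns a window that moves to the right.

**Lemma 3.** *Let $J_j=[a_j,b_j]$, $j=1,\dots,N$, where $a_j$ and $b_j$ are nondecreasing and $a_N\le b_1$. Let $w$ be supported in $[a_N,b_1]$, with $\|w\|\le1$. Then*

$$\sum_{j<N}\|M_{J_{j+1}}w-M_{J_j}w\|^2\le4d.$$

Take a maximal family of intervals whose vectors $M_Jv$ are more than $\epsilon$ apart. These vectors form an $\epsilon$-net, so it suffices to count the family.

Along a nested chain of intervals, the increments of $M_Jv$ are orthogonal and their squared lengths sum to at most one. A chain in the family therefore has at most $1+\epsilon^{-2}$ members. Sort the intervals by the length of the longest chain that ends with them. This splits the family into at most $1+\epsilon^{-2}$ subfamilies, none of which contains a nested pair.

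Order one subfamily so that both endpoints increase. The function

$$p(j)=\sum_{t<a_j}v_t^2+\sum_{t\le b_j}v_t^2$$

is nondecreasing, with values in $[0,2]$. Grouping by $\lfloor16p(j)/\epsilon^2\rfloor$ gives at most $1+32\epsilon^{-2}$ groups of consecutive indices.

Consider a group $j_0,\dots,j_1$, and let $K=J_{j_0}\cap J_{j_1}$. For $j$ in the group, $K\subset J_j$ and

$$J_j\setminus K\subset[a_{j_0},a_{j_1})\cup(b_{j_0},b_{j_1}].$$

Hence $\|v_{J_j}-v_K\|\le\epsilon/4$. Since $M_Jv=M_Jv_J$, the vectors $M_{J_j}v_K$ are more than $\epsilon/2$ apart. If $K$ is empty, they all vanish, so the group has one member. Otherwise, Lemma 3 limits the group to $1+16d\epsilon^{-2}$ members. Multiplying the three counts gives the result. ∎

### A.2.8 Proof of Lemma 3

Let $K\subset J$. Then $M_J-M_K$ is an orthogonal projection, so for $t\in K$,

$$(P_K)_{tt}-(P_J)_{tt}=(M_J-M_K)_{tt}\ge0.\tag{3}$$

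Also $\operatorname{tr}P_K\le\operatorname{tr}P_J\le d$, since these traces are the ranks of $D_KX$ and $D_JX$.

We follow the total leverage of the dates up to $b_1$:

$$\varphi(J)=\sum_{t\le b_1}(P_J)_{tt}\in[0,d].$$

Let $K_j=J_j\cap J_{j+1}$. The intervals $J_j$ and $K_j$ contain the same dates after $b_1$. By (3), the leverage of those dates is at least as large in $K_j$, while the total trace is no larger. Thus $\varphi(K_j)\le\varphi(J_j)$.

The intervals $K_j$ and $J_{j+1}$ contain the same dates up to $b_1$, namely $A=[a_{j+1},b_1]$. This set contains the support of $w$. The matrix $Q=D_A(M_{J_{j+1}}-M_{K_j})D_A$ is positive semidefinite, and by (3) its trace is $\varphi(K_j)-\varphi(J_{j+1})$. Therefore

$$\|M_{J_{j+1}}w-M_{K_j}w\|^2=w'Qw\le\operatorname{tr}Q\le\varphi(J_j)-\varphi(J_{j+1}).$$

The sum over $j$ telescopes and is at most $d$. Reversing time gives $\sum_j\|M_{J_j}w-M_{K_j}w\|^2\le d$. The inequality $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ combines the two bounds. ∎

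## Appendix 3 The eigenvalue bound under block dependence

We prove Proposition 2(c). Put $\delta=T^{1/(q-2)}$, and let $\tilde U$ have entries

$$\tilde u_{i,t}=u_{i,t}1\{|u_{i,t}|\le\delta\}-E\big[u_{i,t}1\{|u_{i,t}|\le\delta\}\big].$$

Then $E\|U-\tilde U\|_F^2\le nT\delta^{2-q}=n$. Replacing $U$ by $\tilde U$ therefore changes $\sqrt{\Lambda_m}$ by $O_p(1)$, uniformly in $m$.

The entries of $\tilde u_i$ are independent and centered, with $L^q$ norms at most 2. The Marcinkiewicz–Zygmund inequality gives $E|w'\tilde u_i|^q\le C_q\|w\|^q$. By Lemma 1(b), for unit $v$, the median of $F_m(\tilde U,v)$ is at most $C_q\sqrt n\,[(d+1)\ln(em)]^{1/q}$.

The error vectors of $\tilde U$, one for each group and date, are independent. Each lies in a set of diameter at most $2\delta\sqrt{s_n}$. Apply (v) with $t=4\sqrt T$, to every $m\le T$ and every $v$ in a $\tfrac12$-net. Except with probability at most $4T6^Te^{-4T}\to0$, all these variables exceed their medians by at most

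$$8\delta\sqrt{s_nT}=8\sqrt{s_nT^{q/(q-2)}}=O(\sqrt n).$$

Fact (i) completes the proof. ∎

Lemma 11 of GOS treats block dependence with $q\ge8$ and groups of size $O(n^{1-\alpha})$, for some $\alpha\in(4/q,1]$. Its rate restriction implies $T\le n^{\alpha-4/q}$. Since $2/(q-2)\le4/q$, this gives $s_nT^{q/(q-2)}=O(n)$. In that setting, with $d$ fixed and the usual penalty, allowing arbitrary selection requires no higher moments and no larger cross-section.
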